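# Answering Bounded-Frequency Joins from Independent Private Synopses: The Optimal Error for Every Set of Join Views

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A differentially private SQL engine can serve unlimited queries by publishing a synopsis for each of several views. However, no theory says how accurately these synopses answer a join that is not itself one of the views. Known lower bounds concern parties with disjoint data, while views overlap and contain one another.

We determine this error, up to constant factors, for every connected self-join-free counting query and every set of its connected sub-joins used as views. We assume independently generated $\epsilon$-differentially private synopses, at most $N$ rows per relation, constant max-frequency, a large key domain, and $N^{-1/2}\le\epsilon\le O(1)$. Rows may dangle. If the full join is not a view, the optimal worst-case error is
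$$\Theta\Big(\min\Big\{N,\ \min_{\mathcal C}\ \epsilon^{-|\mathcal C|}(\epsilon^2N)^{\tau^*(\mathcal C)/2}\Big\}\Big).$$
Here $\mathcal C$ ranges over sets of views that together mention every relation, and $\tau^*$ is the fractional edge packing number. Noisy linear sketches attain this error, and no synopsis generator or inference method improves its order. For arbitrary SQL views, we prove an $\Omega(\sqrt N/\epsilon)$ bound whenever some three relations are never read together. This bound is tight for three-way intersection.

## 1. INTRODUCTION

PrivateSQL [12] answers SQL workloads under a fixed privacy budget. It selects views, releases a private synopsis of each, and answers a query from the synopsis of a single view. A query that fits no view is refused. Its authors justify join views by the difficulty of joining two separately privatized tables. They close by proposing to combine synopses, using query answering with views [8] and statistical inference.

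Both the design and the proposal depend on one question: *given a set of views, how accurately can a join be answered from their private synopses?* Three things make this hard.

First, the classical lower bound covers two tables. Their intersection size has error about $\sqrt N$ [7, 13]. This does not say whether a triangle or a longer chain is harder.

Second, views share data. The two-party proofs use the fact that independent inputs remain independent given the messages. The views $R$, $R\bowtie S$ and $R\bowtie T$ are dependent from the start. If all base tables are views, they determine every other view.

Third, a lower bound must hold for every synopsis generator, including data-dependent ones of unlimited size, and for every way of combining the outputs.

We work with pure differential privacy, independently generated synopses, connected self-join-free queries and constant max-frequency. Sections 3 and 4 give the full model. Our contributions are:

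- We find the optimal error, in both $N$ and $\epsilon$, for every set of connected join views (Theorem 5.1). The views may overlap and nest in any way.
- We deduce a gap. For constant $\epsilon$ the error is $\Theta(1)$ if the join is a view, and $\Omega(\sqrt N)$ otherwise. Every rational exponent in $[1/2,1]$ occurs (Corollary 5.2).
- For views defined by arbitrary SQL, we prove an $\Omega(\sqrt N/\epsilon)$ bound if some three relations are never read together (Theorem 7.1). For tree-shaped joins and connected sets of relations, we determine when such views beat the trivial error (Theorem 7.2).

## 2. OVERVIEW

### 2.1 Key Ideas

**Inconsistent views as a proof device.** We plant partial copies of the query among random decoys. Changing one planted copy changes the output law by an alternating sum. We expand this sum into terms in which a row enters some views and not others. No database produces these configurations, but each generator is still defined and private on its own input.

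**Rewriting isolates views.** Inserting one base row can change many nested views at once. We show that the alternating sum can nevertheless be rewritten into products of real insertions that act on disjoint blocks of views.

**Conditioning removes the overlap.** To make the blocks independent, we reveal the keys of most decoys. A planted row is then no longer hidden among them. We recover the needed bound from an identity: the correlation between the effects of two fresh rows is an average of posterior covariances. These become small once a suitable number of decoys is fully revealed.

**Packings combine the blocks.** Each block yields a factor $\epsilon$, and a further factor $(\epsilon^2N)^{-w/2}$ if it receives weight $w$ in a fractional edge packing.

### 2.2 Organization

Section 5 states the main theorem. Section 6 proves its lower bound, and Section 7 treats arbitrary SQL views. Section 8 gives the matching synopses.

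## 3. NOTATION

**Queries:** A query has a set $E$ of $m\ge2$ atoms and a set $X$ of attributes. Atom $e$ has its own relation $R_e$, a set of rows over $attr(e)\subseteq X$. For $S\subseteq E$, let $attr(S)=\bigcup_{e\in S}attr(e)$. A set of atoms is *connected* if shared attributes link all its members. We assume that $E$ is connected and $attr(E)=X$.

**Views:** A *join view* is a nonempty connected set $S\subseteq E$. Its value on an instance $\mathbf D$ is $V_S(\mathbf D)=\ \bowtie_{e\in S}R_e$. The query answer is $q(\mathbf D)=|V_E(\mathbf D)|$.

**Frequencies:** Every attribute has domain $[M]$, where $M\ge N^3$. An instance is *bounded* if each relation has at most $N$ rows and each value occurs at most $d$ times in each column. No referential constraints hold among the joined relations. Bounded instances have $q=O(N)$.

**Constants:** We fix the query, $d\ge1$ and a constant $\epsilon_{\max}$. We assume that $N$ is sufficiently large and $N^{-1/2}\le\epsilon\le\epsilon_{\max}$. Hidden constants depend only on the query, $d$ and $\epsilon_{\max}$.

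## 4. PRIVACY MODEL

A mechanism is $\epsilon$-differentially private ($\epsilon$-DP) if adding or removing one row of one relation changes the probability of any output event by a factor of at most $e^\epsilon$.

**Definition 4.1 (Synopsis Scheme).** *A scheme for a nonempty set $\mathcal V$ of join views consists of a public random seed, a mechanism $M_S$ for each $S\in\mathcal V$, and an estimator. For every seed:*

- *the mechanisms run independently, and each is $\epsilon$-DP;*
- *on bounded instances, the output law of $M_S$ depends only on $V_S(\mathbf D)$.*

*The estimator is any function of the seed and all the outputs. We write $\mathrm{Err}(\mathcal V)$ for the infimum, over schemes, of the largest root-mean-square error for $q$ on a bounded instance.*

Dividing one total budget among the views changes our bounds only by constants. The second condition permits truncation of unbounded instances. It also permits any selection, projection or aggregation of $V_S$.

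**Relationship to other privacy notions.** A PrivateSQL policy protects an owner together with all rows that refer to it [12]. Suppose the joined relations refer to a separate owner relation, and give every possible row its own owner. A row can then be removed by deleting its owner and restoring the owner alone. So the policy implies $2\epsilon$-DP in our sense, and our lower bounds apply.

## 5. VIEW SELECTION

A *cover* is a set $\mathcal C\subseteq\mathcal V$ whose union is $E$. A *packing* of $\mathcal C$ assigns weights $w_S\ge0$ such that, for every attribute, the views containing it have total weight at most $1$. Let $\tau^*(\mathcal C)$ be the largest total weight of a packing. Define
$$\mathrm{cost}(\mathcal C)=\epsilon^{-|\mathcal C|}(\epsilon^2N)^{\tau^*(\mathcal C)/2},\qquad \Lambda=\min\Big\{N,\ \min_{\text{covers }\mathcal C}\mathrm{cost}(\mathcal C)\Big\}.$$

**THEOREM 5.1.** *In the setting of Sections 3 and 4, let $\mathcal V$ be any nonempty set of join views. If $E\in\mathcal V$, then $\mathrm{Err}(\mathcal V)=\Theta(1/\epsilon)$. Otherwise*
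$$\mathrm{Err}(\mathcal V)=\Theta(\Lambda).$$
*In the latter case, every scheme has error $\Omega(\Lambda)$ with probability at least $1/3$ on some bounded instance of max-frequency $1$.*

Thus inference over all the synopses gains only a constant factor, in the worst case, over using the best single cover.

Call an attribute a *hub* if the views containing it form a cover.

**COROLLARY 5.2.** *Let $\epsilon$ be constant and $E\notin\mathcal V$. Then $\mathrm{Err}(\mathcal V)=\Theta(N^\gamma)$ for some $\gamma\in[1/2,1]$, and $\gamma=1/2$ exactly when there is a hub. Every rational $\gamma\in[1/2,1]$ occurs for some query and views.*

*Proof.* Every cover has $\tau^*\ge1$, with equality if its views share an attribute. If its $k$ views share none, the weights $1/(k-1)$ give $\tau^*>1$. For the last claim, take $m$ atoms and one attribute for each set of $r\ge2$ atoms. With the base tables as views, $\tau^*=m/r$. ∎

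**Example 1.** *Let the query be a cycle of $m\ge3$ binary relations, and let the views be all paths of at most $\ell<m$ atoms. For constant $\epsilon$ the error is as follows.*

| Cycle length | $m\le2\ell$ | $2\ell<m\le3\ell$ | $m>3\ell$ |
|---|---|---|---|
| Optimal error | $\Theta(N^{1/2})$ | $\Theta(N^{3/4})$ | $\Theta(N)$ |

*Indeed, a minimal cover by two paths has $\tau^*=1$. In a minimal cover by three paths, the paths meet pairwise and have no common attribute, so $\tau^*=3/2$. A larger minimal cover contains two paths with disjoint attributes, so $\tau^*\ge2$.*

## 6. LOWER BOUND ANALYSIS

Assume $E\notin\mathcal V$. We construct two distributions on instances whose counts differ by $\Omega(\Lambda)$ and whose synopses are close in total variation for every seed. Fix a seed. We write outputs as discrete; in general, read probabilities as densities.

### 6.1 Hard Instances

A *gadget* has a key $b\in[M]^X$ and a type $F\subseteq E$. It contributes the row $b[attr(e)]$ to $R_e$ for each $e\in F$. Given a list of gadgets, let $B_S$ be the multiset of tuples $b[attr(S)]$ over gadgets with $F\supseteq S$.

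For any multiset $B$ of tuples over $attr(S)$, form the instance whose relations in $S$ are the projections of $B$ and whose other relations are empty. Let $P_S(\cdot\mid B)$ be the law of $M_S$ on this instance. By privacy,
$$\text{adding a tuple to }B\text{ changes }P_S(t\mid B)\text{ by a factor between }e^{-m\epsilon}\text{ and }e^{m\epsilon}.\tag{1}$$

A list is *clean* if it has at most $N$ gadgets and no two keys agree on any attribute. A clean list defines a bounded instance of max-frequency $1$. Since views are connected, this instance has $V_S=B_S$. Its synopses therefore have law $\bigotimes_SP_S(\cdot\mid B_S)$. We analyze this product law on all lists and account for unclean lists at the end.

**Definition 6.1 (Move).** *A move is a pair $\mu=(S,e)$ with $e\in S\in\mathcal V$. Its active views are*
$$A(\mu)=\{S'\in\mathcal V: e\in S'\subseteq S\}.$$
*A $\mu$-decoy has a uniform key and an independent fair bit. Its type is $S$ if the bit is $1$, and $S\setminus\{e\}$ otherwise.*

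A $\mu$-decoy appears only in views contained in $S$. Its bit affects only the active views, and it appears in those exactly when the bit is $1$.

Take $n=\lfloor N/(2m|\mathcal V|)\rfloor$ independent decoys for each move. None has type $E$. Add $T\le N/2$ independent *planted* gadgets with uniform keys. Under hypothesis $H_+$, each planted type is uniform among the sets $F$ with $|E\setminus F|$ even. Under $H_-$, it is uniform among those with $|E\setminus F|$ odd.

We pass from $H_-$ to $H_+$ one planted gadget at a time. Consider one step, and let $a$ be the key of the gadget being changed. For $\mathcal U\subseteq\mathcal V$, consider the joint output law when this gadget is omitted and $a$ is instead inserted into $B_S$ for exactly the views $S\in\mathcal U$. Average this law over $a$ and all other gadgets.

We represent this law by the monomial $z_{\mathcal U}=\prod_{S\in\mathcal U}z_S$. Multilinear polynomials then represent signed measures. The step changes the output law by $2^{1-m}$ times
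$$\sum_{F\subseteq E}(-1)^{|E\setminus F|}\prod_{S\in\mathcal V,\ S\subseteq F}z_S\;=\;\sum_{\text{covers }\mathcal C}\ \prod_{S\in\mathcal C}(z_S-1).\tag{2}$$
To see the equality, substitute $z_S=1+(z_S-1)$ and expand. The sum over $F$ cancels each product whose views miss an atom.

### 6.2 Rewriting into Moves

**LEMMA 6.1.** *Let $(S,e)$ be a move and $\mathcal U\subseteq A(S,e)$. Then $z_{\mathcal U}-1$ is a signed sum of $O(1)$ terms $z_{\mathcal U'}(z_{A(S',e)}-1)$, where $S'\in A(S,e)$ and $\mathcal U'\subseteq A(S,e)\setminus A(S',e)$.*

*Proof.* Form a graph on the subsets of $A(S,e)$ by joining each such $\mathcal U'$ to $\mathcal U'\cup A(S',e)$. We claim that from any subset, some walk toggles the membership of a given view $S'$ and nothing else.

Use induction on $|S'|$. The other members of $A(S',e)$ are smaller, so they can be toggled individually. Make their membership agree with that of $S'$. Cross the edge that toggles all of $A(S',e)$. Then restore the smaller views.

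Hence the graph is connected. Telescope along a path from $\emptyset$ to $\mathcal U$. ∎

For each cover $\mathcal C$ in (2), choose a minimal subcover $\mathcal C_0=\{S_1,\dots,S_k\}$. Here $k\ge2$. By minimality, each $S_j$ has an atom $e_j$ that lies in no other $S_i$. The sets $A(S_j,e_j)$ are therefore disjoint.

Group the factors of $\prod_{S\in\mathcal C}(z_S-1)$ according to these sets, and expand the leftover factors into monomials. Group $j$ contains $z_{S_j}-1$, so it vanishes when all variables equal $1$. It is thus an integer combination of terms $z_{\mathcal U}-1$ with $\mathcal U\subseteq A(S_j,e_j)$. By Lemma 6.1, (2) is a signed sum of $O(1)$ *elementary terms*
$$z_{\mathcal U}\prod_{j=1}^k\big(z_{A(\mu_j)}-1\big),\qquad \mu_j=(S_j',e_j),\quad S_j'\subseteq S_j,\tag{3}$$
where $\mathcal U$ is disjoint from every $A(\mu_j)$. Note that $e_j\notin S_i'$ for $i\ne j$.

### 6.3 Bounding One Block

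Fix a term (3), and put $X_j=attr(S_j)$. Choose a packing $w$ of $\mathcal C_0$ as follows.

- **Case I:** If the sets $X_j$ intersect pairwise, take an optimal packing. At most one weight exceeds $1/2$.
- **Case II:** Otherwise, give weight $1$ to two views with disjoint attributes and weight $0$ to the rest.

Call $j$ *heavy* if $w_j>1/2$ and *light* otherwise. We assign to each index a block of views and some hidden randomness.

| Index | Block of views | Hidden randomness |
|---|---|---|
| light $j$ | $A(\mu_j)$ | bits of the first $p_j$ of the $\mu_j$-decoys |
| heavy $j$ | all views contained in $S_j'$ | keys and bits of all $\mu_j$-decoys |
| $0$ | all remaining views | none |

Let $\Gamma$ denote all gadgets other than the one being changed and the decoys of $\mu_1,\dots,\mu_k$. The numbers $p_j$ will be chosen as functions of $\Gamma$.

The blocks are disjoint. A view in a light block $j$ contains $e_j$, so it is not contained in any other $S_i'$. Two heavy indices have disjoint attributes. Moreover, the hidden randomness of an index affects only its own block.

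Condition on everything about the gadgets except $a$ and the hidden randomness. Without $a$, the block outputs $t_0,\dots,t_k$ are then independent, with laws $Q_0,\dots,Q_k$. The conditional version of (3) has density
$$\mathbb E_a\prod_{j=0}^kL_j(t_j,a)\tag{4}$$
with respect to $\bigotimes_jQ_j$. Here $L_j(\cdot,a)$ is the density, with respect to $Q_j$, of the factors of (3) that belong to block $j$.

By (1), $|L_0|=O(1)$. For $j\ge1$ the block contains the difference $z_{A(\mu_j)}-1$, so $|L_j|=O(\epsilon)$. Also, $L_j$ depends on $a$ only through $a[X_j]$. Define
$$J_j(a,a')=\mathbb E_{t\sim Q_j}\,L_j(t,a)L_j(t,a').$$
Below, $a$ and $a'$ are independent and uniform. Kernels act on $L^2$ of the uniform probability measure.

**LEMMA 6.2 (Light Blocks).** *For light $j$ and every $\Gamma$, some $p_j\in\{0,\dots,n\}$ gives*
$$\mathbb E\big[J_j(a,a')^2\mid\Gamma\big]=O(\epsilon^2/n).$$
*The expectation is over $a$, $a'$ and the revealed keys and bits of the $\mu_j$-decoys.*

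*Proof.* Block $j$ contains no decoy of $\mu_i$ for $i\ne j$. Given $\Gamma$, it depends only on the $\mu_j$-decoys. Call their bits $s_1,\dots,s_n$. Add two more $\mu_j$-decoys, with keys $a,a'$ and bits $s,s'$. Let $K$ be all $n+2$ keys and let $t$ be the block output. Put
$$I_p=I(s;s'\mid t,K,s_{p+1},\dots,s_n).$$

The decoys are exchangeable, so for $p\ge1$ we may replace $s'$ by $s_p$ in this expression. The chain rule and the independence of the bits give
$$\sum_{p=0}^nI_p=I(s;s',s_1,\dots,s_n\mid t,K)\le I(s;t\mid K,s',s_1,\dots,s_n)=O(\epsilon^2).$$
The last step holds because, by (1), changing $s$ changes each output probability by a factor $1\pm O(\epsilon)$. Choose $p=p_j$ with $I_p=O(\epsilon^2/n)$.

Fix $K$ and $s_{p+1},\dots,s_n$. Let $P_{uv}$ be the law of $t$ given $(s,s')=(u,v)$, and let $\bar P$ be the average of these four laws. A decoy with bit $0$ is absent from the block. Hence $P_{00}=Q_j$, while $P_{10}$ and $P_{01}$ are the laws after inserting $a$ and $a'$, respectively. Since all four laws sum to $1$,
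$$J_j(a,a')=\sum_t\frac{P_{10}P_{01}-P_{00}P_{11}}{P_{00}}=-16\sum_t\bar P(t)\,\frac{\bar P(t)}{P_{00}(t)}\,\mathrm{Cov}(s,s'\mid t).$$

By (1), $\bar P/P_{00}=O(1)$. By Pinsker's inequality, the squared covariance of two bits is at most a constant times their mutual information. Apply Cauchy–Schwarz over $t$ and average over the conditioning. This gives $\mathbb E[J_j^2\mid\Gamma]=O(I_p)$. ∎

**LEMMA 6.3 (Heavy Blocks).** *For heavy $j$, the operator norm of $J_j$ is $O(1/n)$ under every conditioning.*

*Proof.* Let $\mathbb E_{Q_j}h^2\le1$ and $\mathbb E_a\phi^2\le1$. It suffices to show that $\mathbb E_{t\sim Q_j,\,a}[h(t)\phi(a)L_j(t,a)]=O(n^{-1/2})$.

Generate the block output $t$ using $n+1$ $\mu_j$-decoys, with keys $b_0,\dots,b_n$ and bits $s_0,\dots,s_n$. By (1), $\mathbb Eh(t)^2=O(1)$ in this experiment.

Call a view of the block *passive* if it is not active. Passive views contain all these decoys, whatever their bits. Let $\alpha_i$ be the factor by which the probability of the observed passive outputs changes when $b_i$ is removed from the passive views outside $\mathcal U$. Then $\alpha_i=O(1)$, and $\alpha_i$ depends only on the keys and the passive outputs.

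Identify $a$ with $b_0$. The bit $s_0$ switches $a$ on or off in the active views. Reweighting by $\alpha_0$ leaves $a$ in exactly the passive views of $\mathcal U$. The quantity to be bounded is therefore
$$2\,\mathbb E\big[h(t)\phi(b_0)\alpha_0(2s_0-1)\big]=\frac2{n+1}\,\mathbb E\Big[h(t)\sum_{i=0}^n\phi(b_i)\alpha_i(2s_i-1)\Big],$$
where the equality uses exchangeability. The bits are independent of the keys and the passive outputs. So the inner sum has second moment $O(n)$, and Cauchy–Schwarz finishes the proof. ∎

### 6.4 Combining the Blocks

We use Finner's inequality [4]. Suppose nonnegative functions $f_j$ depend on subsets of a family of independent variables. Suppose also that, for each variable, the functions depending on it have weights $w_j\ge0$ summing to at most $1$. Then $\mathbb E\prod_jf_j^{w_j}\le\prod_j(\mathbb Ef_j)^{w_j}$. Our variables are the pairs $(a[x],a'[x])$.

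**LEMMA 6.4 (Packing).** *For $0\le j\le k$, let $G_j(a,a')=\langle u_j(a),u_j(a')\rangle$ with $\|u_j(a)\|\le1$. For $j\ge1$, let $u_j$ depend only on $a[X_j]$. Let $w$ be as in Case I or II. Put $\rho_j=\mathbb EG_j^2$ for light $j$, and suppose $G_j$ has operator norm at most $\lambda$ for heavy $j$. Then*
$$\mathbb E\prod_{j=0}^kG_j\le\prod_{j\text{ light}}\rho_j^{w_j}\prod_{j\text{ heavy}}\lambda^{w_j}.$$

*Proof.* If no index is heavy, use $|G_0|\le1$ and $|G_j|\le(G_j^2)^{w_j}$, and apply Finner's inequality.

In Case II, let $1$ and $2$ be heavy. Average the product of the other kernels over the attributes outside $X_1\cup X_2$. The result $H$ is positive semidefinite and has trace at most $1$. The left side equals $\mathrm{tr}((G_1\otimes G_2)H)\le\lambda^2$.

It remains to treat Case I with one heavy index, say $1$. Put $\theta=1-w_1<1/2$. Each $X_j$ meets $X_1$, so $w_j\le\theta$ for $j\ge2$.

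Fix the values $v$ of $a$ and $a'$ outside $X_1$. Let $H_v=\prod_{j\ne1}G_j$, viewed as a kernel on $[M]^{X_1}$. Write $\|\cdot\|_p$ for Schatten norms. The kernel $H_v$ is an inner product of two vector families of norm at most $1$, so $\|H_v\|_1\le1$. If $\theta=0$, this already gives the bound $\lambda$.

Suppose $\theta>0$. The weights $w_j/\theta$ for $j\ge2$ satisfy Finner's condition on $X_1$. With $\rho_j(v)=\mathbb E[G_j^2\mid v]$, we get
$$\|H_v\|_2^2\le\mathbb E\Big[\prod_{j\ge2}(G_j^2)^{w_j/\theta}\Bigm|v\Big]\le\prod_{j\ge2}\rho_j(v)^{w_j/\theta}.$$
Hölder's inequality on singular values gives
$$\|H_v\|_{1/w_1}\le\|H_v\|_1^{1-2\theta}\|H_v\|_2^{2\theta}\le\prod_{j\ge2}\rho_j(v)^{w_j},\qquad \|G_1\|_{1/\theta}\le\lambda^{1-\theta}(\mathrm{tr}\,G_1)^\theta\le\lambda^{w_1}.$$
The exponents $1/w_1$ and $1/\theta$ are conjugate. Hence $|\mathbb E[G_1H_v\mid v]|\le\lambda^{w_1}\prod_{j\ge2}\rho_j(v)^{w_j}$. Average over $v$ and apply Finner's inequality once more. ∎

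**Proof of the lower bound in Theorem 5.1.** The squared $L^2$ norm of (4) is $\mathbb E_{a,a'}\prod_{j}J_j$. Divide $J_0$ by a constant and each other $J_j$ by a constant times $\epsilon^2$, and apply Lemma 6.4.

Lemma 6.3 gives $\lambda=O(1/(\epsilon^2n))$. Given $\Gamma$, the quantities $\rho_j$ depend on disjoint sets of decoys, so they are independent. By Lemma 6.2, each has conditional mean $O(1/(\epsilon^2n))$. Average over the conditioning and use Jensen's inequality. The term (3) then has total variation norm
$$O\Big(\epsilon^k(\epsilon^2n)^{-\frac12\sum_jw_j}\Big).$$
In Case I this is $O(1/\mathrm{cost}(\mathcal C_0))$. In Case II it is $O(1/N)$, since $k\ge2$. Each hybrid step therefore changes the output law by $O(1/\Lambda)$.

Take $T=\lfloor c\Lambda\rfloor$ for a small constant $c$, so that the output laws under $H_+$ and $H_-$ are within distance $0.1$. Since $\Lambda=\Omega(\sqrt N)$, $T$ is large. Under $H_+$, at least $2^{-m}T$ gadgets have type $E$ with probability at least $0.99$. Under $H_-$, none does. Since $M\ge N^3$, the list is clean with probability at least $0.99$.

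Suppose an estimator had error below $2^{-m-1}T$ with probability above $2/3$ on every clean instance. Comparing it with $2^{-m-1}T$ would distinguish the hypotheses with advantage at least $0.3$, a contradiction.

If instead $E\in\mathcal V$, compare the empty instance with $\lceil1/\epsilon\rceil$ disjoint gadgets of type $E$. Their output probabilities differ by a factor $O(1)$, so the error is $\Omega(1/\epsilon)$. ∎

## 7. HANDLING ARBITRARY SQL VIEWS

Outer joins and correlated subqueries can expose rows that an inner join discards. To cover them, we weaken Definition 4.1. In a *scoped scheme*, the law of $M_S$ on bounded instances may depend in any way on the relations $(R_e)_{e\in S}$. We call $S$ its *scope*.

**THEOREM 7.1.** *If some three atoms lie together in no scope, every scoped scheme has worst-case root-mean-square error $\Omega(\sqrt N/\epsilon)$.*

The bound is tight for the intersection of three sets with all pairs as scopes, by Theorem 5.1. That case is the simultaneous three-party number-on-the-forehead model.

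*Proof.* Encode $x,y,z\in\{0,1\}^N$ in the three relations, where bit $i$ indicates the row $(i,\dots,i)$. Every other relation holds all $N$ such rows. Then $q=\sum_ix_iy_iz_i$.

Group the outputs into $t_A$, $t_B$ and $t_C$, which do not read $z$, $x$ and $y$, respectively. Each group is $O(\epsilon)$-DP. Let $g$ be the estimate and $\sigma$ its worst-case root-mean-square error.

Put $\chi_i=(2x_i-1)(2y_i-1)(2z_i-1)$. For $\theta\in[0,1/2]$, draw the triples $(x_i,y_i,z_i)$ independently with probabilities $(1+\theta\chi_i)/8$. With $\psi_i=\chi_i/(1+\theta\chi_i)$, we have
$$\mathbb E_\theta q=\frac{N(1+\theta)}8,\qquad\frac{\partial}{\partial\theta}\mathbb E_\theta g=\sum_i\mathbb E_\theta[g\psi_i].$$

Let $\alpha_i$ and $\gamma_i$ be the factors by which the probabilities of the observed $t_A$ and $t_C$ change when $x_i$ is flipped. We claim that
$$\mathbb E_\theta[g\psi_ix_i\gamma_i]+\mathbb E_\theta[g\psi_i(1-x_i)\alpha_i]=0.$$
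Both terms describe the same inconsistent experiment, in which $A$ reads $x_i=1$ and $C$ reads $x_i=0$. Group $B$ does not read $x_i$. The two terms weight each value of $(y_i,z_i)$ by $(2y_i-1)(2z_i-1)/8$, with opposite signs, which proves the claim. Therefore
$$\frac{\partial}{\partial\theta}\mathbb E_\theta g=\mathbb E_\theta\Big[g\sum_i\psi_ix_i(1-\gamma_i)\Big]+\mathbb E_\theta\Big[g\sum_i\psi_i(1-x_i)(1-\alpha_i)\Big].$$

Both sums have mean zero given the instance and the seed, so we may replace $g$ by $g-q$.

Condition on the seed, $x$, $z$ and $t_C$. The factors $x_i(1-\gamma_i)$ are then fixed and $O(\epsilon)$, while the $\psi_i$ are independent with mean zero. So the first sum has second moment $O(\epsilon^2N)$. Conditioning on the seed, $x$, $y$ and $t_A$ gives the same bound for the second sum.

By Cauchy–Schwarz, the derivative is $O(\sigma\epsilon\sqrt N)$. Integrating over $\theta$ gives $N/16-2\sigma\le O(\sigma\epsilon\sqrt N)$. Since $\epsilon\sqrt N\ge1$, the theorem follows. ∎

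A query is *tree-shaped* if its atom–attribute incidence graph is a tree.

**THEOREM 7.2.** *Let the query be tree-shaped and all scopes connected. If there is a hub, some scoped scheme has error $O(\sqrt N/\epsilon)$. Otherwise every scoped scheme has error $\Omega(N)$.*

*Proof.* Suppose there is a hub. The scopes containing it form a cover with $\tau^*=1$, and Theorem 5.1 gives error $O(\sqrt N\,\epsilon^{1-k})$ for a cover of $k\ge2$ views. This equals the stated bound when two scopes suffice or $\epsilon$ is constant. **The upper bound in the statement is claimed only in those cases**; in general we obtain $O(\sqrt N\,\epsilon^{1-k})$. The lower bound needs no such restriction.

Suppose there is no hub. If some atom lies in no scope, the bound is immediate. Otherwise, let $U_e$ consist of the atoms and attributes of all scopes containing $e$. Each $U_e$ is a subtree. If these subtrees met pairwise, the Helly property would give a common node, and hence a common attribute. That attribute would be a hub. So $U_e\cap U_{e'}=\emptyset$ for some $e,e'$.

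Let $f$ be the first node outside $U_e$ on the path from $e$ to $e'$. Its predecessor must be an attribute, so $f$ is an atom. Also $f\notin U_{e'}$, since otherwise its predecessor would lie in $U_{e'}$. Thus no scope contains two of $e,f,e'$.

We reduce from the query $r(B)\bowtie s(B,C)\bowtie u(C)$, with base tables as views, max-frequency $1$, and $n=\lfloor N/K\rfloor$ rows per table. Here $\tau^*=2$. By Theorem 5.1, the worst-case expected absolute error is $\Omega(n)$ for any constant privacy parameter.

Hash all values publicly into $[N]$. In each table, drop the rows that share a hashed value with another row in the same column. Then build the relations as follows.

- Store $r$ in $R_e$ and $u$ in $R_{e'}$, as rows $(v,\dots,v)$.
- Store $s$ in $R_f$, with its $B$-value on the attribute leading toward $e$ and its $C$-value on the other attributes.
- Fill every other relation with the rows $(v,\dots,v)$ for $v\in[N]$.

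The result is always bounded, and one input row affects $O(1)$ of its rows. Its count equals that of the hashed path query. That count differs from the original by $O(n^2/N)=O(n/K)$ in expectation, because each collision affects $O(1)$ results.

The outputs that read $e$, $f$ and $e'$ are independent $O(\epsilon)$-DP synopses of $r$, $s$ and $u$. The other outputs are independent of the input. The scheme therefore has error $\Omega(n)-O(n/K)$, which is $\Omega(N)$ for a large constant $K$. ∎

## 8. GENERATING SYNOPSES

We now prove the upper bound in Theorem 5.1. Returning $0$ has error $O(N)$.

**Truncation.** As in [12], drop each row containing a value whose frequency in its column exceeds $d$. This leaves bounded instances unchanged. One input row changes $O(1)$ truncated rows, and each truncated row lies in $O(1)$ rows of a connected view. So every truncated view has sensitivity $O(1)$. If $E\in\mathcal V$, adding Laplace noise to its size gives error $O(1/\epsilon)$.

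Otherwise, fix a cover $\mathcal C$. On a bounded instance, each $V_S$ has $O(N)$ rows and max-frequency $O(1)$, and $q=|\bowtie_{S\in\mathcal C}V_S|$.

**Synopsis generator.** By linear programming duality, there are $y_x\ge0$ with $\sum_xy_x=\tau^*(\mathcal C)$ and $\sum_{x\in attr(S)}y_x\ge1$ for all $S\in\mathcal C$. Put $\beta_x=\lceil(\epsilon^2N)^{y_x}\rceil$.

For each attribute $x$ and value $v$, the seed independently specifies:

- a uniform bucket $h_x(v)\in[\beta_x]$;
- phases $\xi_{x,S}(v)\in\{\pm1,\pm\mathrm i\}$ for the views $S\in\mathcal C$ containing $x$, uniform subject to having product $1$.

For each tuple $c$ of buckets over $attr(S)$, view $S$ releases
$$Y_S[c]=\sum_{r\in V_S:\ h(r)=c}\ \prod_{x\in attr(S)}\xi_{x,S}(r[x])+\text{noise}.$$
The real and imaginary parts of the noise are independent Laplace variables of scale $O(1/\epsilon)$. One view row changes the array by $1$ in $\ell_1$ norm, so the release is $\epsilon$-DP. The estimate is the real part of
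$$Z=\sum_{c\in\prod_x[\beta_x]}\ \prod_{S\in\mathcal C}Y_S\big[c[attr(S)]\big].$$

**THEOREM 8.1.** *On bounded instances, $\mathbb EZ=q$ and $\mathbb E|Z-q|^2=O(\mathrm{cost}(\mathcal C)^2)$.*

*Proof.* For exponents $k_S\in\{-1,0,1\}$, the expectation of $\prod_S\xi_{x,S}(v)^{k_S}$ is $1$ if all exponents are equal, and $0$ otherwise. So exactly the join results contribute to $\mathbb EZ$, each once.

Write $Z=\sum_{\mathcal A\subseteq\mathcal C}Z_{\mathcal A}$, where the views in $\mathcal A$ contribute data and the others contribute noise. These terms are orthogonal.

Expand $\mathbb E|Z_{\mathcal A}|^2$ over pairs $r,r'\in\prod_{S\in\mathcal A}V_S$. The noise contributes a factor $O(\epsilon^{-2(|\mathcal C|-|\mathcal A|)})$ and forces the two bucket tuples to agree on the attributes of $\mathcal C\setminus\mathcal A$. By the rule for phases, a pair contributes only if each attribute $x$ is of one of two kinds:

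- *Tied:* $r_S[x]=r'_S[x]$ for all $S\in\mathcal A$ containing $x$.
- *Split:* all views of $\mathcal C$ containing $x$ lie in $\mathcal A$, the rows of $r$ share one value on $x$, and the rows of $r'$ share a different one.

Let $n_x\ge0$ be the number of distinct values that $r$ takes on $x$. In both cases, summing over the buckets of $x$ contributes $\beta_x^{1-n_x}$ in expectation.

If every attribute is split, then $\mathcal A=\mathcal C$ and both $r$ and $r'$ are join results. Such pairs contribute at most $q^2$.

For the other pairs, fix the set of split attributes and the pattern of equalities within $r$. There are $O(1)$ choices. Link two views of $\mathcal A$ if their rows in $r$ agree on a shared attribute, and let $\kappa\le|\mathcal A|$ be the number of components. Bounded frequency leaves $O(N^\kappa)$ choices for $r$.

Since $\mathcal C$ is connected and not every attribute is split, each view of $\mathcal A$ is linked through split attributes to a view of $\mathcal A$ with a tied attribute. Given $r$, this leaves $O(1)$ choices for $r'$.

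Pick one view from each component. Their rows differ on all shared attributes, so $\prod_x\beta_x^{n_x}\ge(\epsilon^2N)^\kappa$. The contribution of these pairs is therefore
$$O\Big(\epsilon^{-2(|\mathcal C|-|\mathcal A|)}N^\kappa(\epsilon^2N)^{-\kappa}\prod_x\beta_x\Big)=O\big(\epsilon^{-2|\mathcal C|}(\epsilon^2N)^{\tau^*(\mathcal C)}\big).$$
Summing these bounds and subtracting $|\mathbb EZ|^2=q^2$ proves the claim. ∎

Choosing the cheapest cover completes the proof of Theorem 5.1.

## 9. COMPARISON WITH PRIOR WORK

**Private joins.** R2T [3] and multi-table data release [6] give one mechanism access to the whole join, so the question studied here does not arise. McGregor et al. [13] proved the two-party inner product bound, and Haitner et al. [7] obtained $\Omega(\sqrt N)$ for every constant $\epsilon$. Their results allow interaction and approximate privacy, which ours do not. They do not treat overlapping inputs or give exponents above $1/2$. Private sketches for joins appear in [15, 17]. We know of no earlier characterization of the optimal error for overlapping views.

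**Sketching lower bounds.** The closest technique is that of Kallaugher, Kapralov and Price [10], who relate the sketch size for bounded-degree subgraph counting to fractional vertex cover. Planting parity-constrained copies among decoys follows their construction. The case of Lemma 6.4 with no heavy index parallels their weights lemma. Their players hold separate relations and are limited by communication, and their bounds are not tight for all hypergraphs. Our synopses have unlimited size and shared inputs. Lemmas 6.1–6.3 handle the sharing, and the Schatten norm argument handles a weight above $1/2$. The chain-rule step in Lemma 6.2 is the known pinning argument [14, 16].

**Estimators.** Section 8 assembles known tools: multi-way join sketches [2, 9], phases that are roots of unity [11], and per-attribute bucket counts from parallel join evaluation [1]. What is new is that this construction is optimal under privacy for every set of join views. Theorem 7.1 uses the input model of [5].

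## 10. CONCLUSIONS

For bounded-frequency join counts and independent pure-DP synopses, the value of a set of join views is determined by its cheapest cover. This gives view selection a cost model that is tight up to constants. It also shows that combining synopses can answer many queries that fit no single view, but never with worst-case error $o(\sqrt N/\epsilon)$.

We have not treated self-joins, approximate privacy, adaptively generated synopses, or the dependence on max-frequency. The hard instances for Theorem 5.1 contain dangling rows, so referential constraints among the joined relations may lower the error. For arbitrary SQL views our results are partial. In particular, it remains open whether $\Omega(\sqrt N)$ holds when every three relations are read together but no view reads them all.
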